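# From a Random Interior Point to an Optimal Basis in $O(n^{3/2})$ Expected Simplex Pivots, for Any Matrix with Random Column Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tapia–Zhang indicator $q$ is the diagonal of the projection matrix of an interior-point method. We show that, in a probabilistic model, it bounds the simplex work that remains at an interior point, whether or not a 0–1 pattern has appeared. The model takes an arbitrary $m\times n$ matrix of full row rank and an arbitrary primal-dual scaling. The column signs are random, and the complementarity products of the interior point are independent standard exponential variables.

In this model $q_i$ is exactly the probability that variable $i$ is in the optimal basis. Let $U=\sum_i q_i(1-q_i)$. Start Dantzig's self-dual simplex method from a volume-sampled basis, using the interior point as its perturbation. The expected number of pivots is then at least $U$ and at most $28U\sqrt{(U+1)\ln(n/U)}$. This is $O(n^{3/2})$, with no condition number and no separate Phase I. The number $U$ can be estimated from a constant number of linear solves, without computing $q$.

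## 1 Introduction

We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $0<m<n$, together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge 0. \tag{1.2}$$

A basis is called optimal if it is both primal and dual feasible. At a strictly feasible pair $(\hat x,\hat z)$, a primal-dual method uses the scaling $d_i=\sqrt{\hat x_i/\hat z_i}$ and the projection

$$H=DA^T(AD^2A^T)^{-1}AD,\qquad D=\operatorname{diag}(d). \tag{1.3}$$

Following an observation of Ye and Todd [24], Tapia and Zhang [20] proposed the diagonal $q$ of $H$ as an indicator of the optimal basis. Under nondegeneracy assumptions they proved that $q$ tends to the incidence vector of that basis. Their purpose was to leave the interior-point method early. A limit theorem does not settle two questions that arise at an early stage. What does a fractional value of $q_i$ mean? If one moves to a basis now and it is wrong, how many pivots will the repair take?

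We answer both questions in the following model.

**Definition 1.1** Fix any $\bar A\in\mathbf R^{m\times n}$ of rank $m$ and any positive $d\in\mathbf R^n$. Let $s_1,\dots,s_n$ be uniform random signs and let $\omega_1,\dots,\omega_n$ be standard exponential variables, all independent. The *random interior point model* is

$$A=\bar A\operatorname{diag}(s),\qquad \hat x_i=d_i\sqrt{\omega_i},\qquad \hat z_i=\sqrt{\omega_i}/d_i,\qquad b=A\hat x,\qquad c=\hat z.$$

The pair $(\hat x,\hat z)$ is strictly feasible with scaling $d$, so every instance has an optimal solution. The matrix $AD^2A^T$, the indicator $q$ and the sparsity pattern of $A$ are not random.

Multiplying $\hat x$ and $\hat z$ by a common positive factor affects none of the bases considered below. The duality gap may therefore be fixed at any positive value, and the products $\hat x_i\hat z_i$ are then uniform on a simplex. Lebesgue measure in $(\hat x,\hat z)$ is Lebesgue measure in $(\omega,\ln d)$. So the model chooses the interior point uniformly, given its scaling and its gap.

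Put

$$U=\sum_{i=1}^n q_i(1-q_i).$$

Our main result, Theorem 4.6, concerns Dantzig's self-dual parametric simplex method [8]. Draw a starting basis $B$ with probability $\det H_{BB}$, and use the interior point as the perturbation. In the model of Definition 1.1, the number $\mathcal N$ of pivots to optimality satisfies

$$U\ \le\ \mathbf E\,\mathcal N\ \le\ \min\Big\{44\,U(U+1),\ \ 28\,U\sqrt{(U+1)\ln(n/U)}\Big\}. \tag{1.4}$$

When $U$ is bounded, the expected number of pivots is bounded, whatever the size of the problem. For every $\bar A$ and $d$, with $k=\min\{m,n-m\}$, it is

$$O\big(k^{3/2}\sqrt{\ln(n/k)}\,\big)=O(n^{3/2}).$$

Theorem 4.4 gives bounds for an arbitrary fixed starting basis. The proofs rest on an exact description of the simplex path: at each parameter value, the current basis has a determinantal distribution. At the last value this says that $q_i$ is the probability that $i$ is in the optimal basis.

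Megiddo [17] showed how to recover an optimal basis from an optimal primal-dual pair, and Andersen and Ye [3] did so from a pair sufficiently close to optimality. Random programs built around a known interior point were studied by Todd [22]. Ye [23] analyzed the termination of interior-point methods on such programs with Gaussian matrices.

The average behavior of the self-dual method was studied by Smale [18]. The closest classical results that allow a general matrix are those of Adler and Megiddo [2], Todd [21], and Adler, Karp and Shamir [1]. They give $O(k^2)$ expected pivots for lexicographic variants in sign-invariant models, and [2] also gives a quadratic lower bound. In those models most large instances have no optimal solution. Haimovich's linear bound [12] concerns a parametric path that is assumed to exist, and does not cover finding its first basis.

Borgwardt's analysis [7] requires rotational symmetry. Smoothed analysis [19] adds dense noise to the matrix, and the bound of Bach and Huiberts [6] has exponent $11/4$ in the dimension. Bach, Black, Huiberts and Kafer [5] keep the matrix fixed and obtain bounds that involve scaling parameters and tolerances.

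These models differ from ours, so the bounds are not formally comparable. To our knowledge, (1.4) is the first subquadratic average-case bound for a complete simplex method that holds for every matrix, up to column signs, and contains no conditioning or scale parameter.

Section 2 collects properties of the indicator. Section 3 determines the distribution of the optimal basis, and Section 4 counts pivots. Section 5 deals with computing the bound. The last section discusses limitations.

## 2 Properties of the Indicator

Changing column signs conjugates $H$ by a diagonal sign matrix. This leaves its principal minors and the squares of its entries unchanged. In Sections 2–4 we therefore form $H$ from the fixed matrix $\bar A$. It is the orthogonal projection onto $W=\operatorname{range}(D\bar A^T)$.

Write $h_l=He_l$ and $\bar h_l=(I-H)e_l$. Since $H^2=H$,

$$\|h_l\|^2=q_l,\qquad \|\bar h_l\|^2=1-q_l,\qquad \sum_{i\ne l}H_{il}^2=q_l(1-q_l). \tag{2.1}$$

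Together with $\sum_i q_i=m$ and concavity, this gives

$$U=\sum_{i\ne j}H_{ij}^2\le \frac{m(n-m)}{n}\le\min\{k,\ n/4\}. \tag{2.2}$$

For an $m$-subset $B$ of $\{1,\dots,n\}$ put

$$p_B=\det H_{BB}=\frac{\det(\bar A_BD_B)^2}{\det(\bar AD^2\bar A^T)}.$$

By the Cauchy–Binet formula, $p$ is a probability distribution on the bases. It is known as volume sampling, or as the determinantal measure of $H$. We use the standard identities (see Lyons [15])

$$\sum_{B\ni i}p_B=q_i,\qquad \sum_{B\ni i,j}p_B=q_iq_j-H_{ij}^2\quad(i\ne j). \tag{2.3}$$

For any index set $S$, let

$$\delta(S)=\sum_{l\in S}(1-q_l)+\sum_{l\notin S}q_l$$

be the $\ell_1$ distance from $q$ to the incidence vector of $S$. Comparing term by term gives $\delta(S)\ge U$. If $|S|=m$, then $\delta(S)=2\sum_{l\notin S}q_l$.

**Lemma 2.1** *If $B$ has distribution $p$, then*

$$\mathbf E\,\delta(B)=2U,\qquad \mathbf E\,[\delta(B)(\delta(B)+1)]\le 4U(U+1).$$

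**Proof:** We have $\delta(B)=m+\sum_{l\in B}(1-2q_l)$. By (2.1) and (2.3), its mean is $2U$ and its variance is $\sum_{i<j}H_{ij}^2(2q_i-2q_j)^2\le 2U$. $\square$

For a basis $B$ with complement $N$, define the scaled tableau $T$ and the $n\times n$ matrix $M$ by

$$T=(\bar A_BD_B)^{-1}\bar A_ND_N,\qquad M=\begin{bmatrix}I&T\\-T^T&I\end{bmatrix}. \tag{2.4}$$

The blocks of $M$ are indexed by $B$ and $N$. We denote row $i$ of $M$ by $t_i^T$.

**Lemma 2.2** *Column $l$ of $M^{-1}$ is $h_l$ if $l\in B$, and $\bar h_l$ if $l\in N$. Moreover, $H_{BB}=(I+TT^T)^{-1}$ and*

$$1/\det M=p_B=\det (I-H)_{NN}.$$

**Proof:** The vectors $t_i$ lie in $W$ for $i\in B$, and in $W^\perp$ for $i\in N$. Let $l\in B$. Then $t_i^Th_l=t_i^Te_l$ for $i\in B$, and $t_i^Th_l=0$ for $i\in N$. Thus $Mh_l=e_l$. The case $l\in N$ is symmetric.

Block inversion now gives $H_{BB}=(I+TT^T)^{-1}$ and $(I-H)_{NN}=(I+T^TT)^{-1}$. Both have determinant $1/\det M$. $\square$

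For any index set $S$, define

$$f_l^S=\begin{cases}h_l/\|h_l\|,&l\in S,\\ \bar h_l/\|\bar h_l\|,&l\notin S,\end{cases}\qquad\qquad \alpha_i(S)=\sum_{l\ne i}(e_i^Tf_l^S)^2.$$

We set $f_l^S=0$ when the vector to be normalized is zero. The number $\alpha_i(S)$ does not depend on whether $i\in S$. By (2.1),

$$\sum_{i=1}^n\alpha_i(S)\le\delta(S). \tag{2.5}$$

Let the columns of $Q\in\mathbf R^{n\times m}$ be an orthonormal basis of $W$, and let $Q_S$ consist of the rows indexed by $S$. For $|S|=m-1$, define $g_S\in\mathbf R^n$ by

$$g_S^T\eta=\det\begin{bmatrix}Q_S\\ \eta^TQ\end{bmatrix}\qquad(\eta\in\mathbf R^n).$$

This vector lies in $W$ and vanishes on $S$. For $i\notin S$, its $i$-th component satisfies $g_S(i)^2=p_{S\cup\{i\}}$. If $B=S\cup\{i\}$ is a basis, then $g_S=g_S(i)\,t_i$, because a vector in $W$ is determined by its components in $B$.

**Lemma 2.3** *With sums taken over $(m-1)$-subsets,*

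$$\sum_{S\ni l}g_Sg_S^T=q_lH-h_lh_l^T,\qquad \sum_{S\not\ni l}g_Sg_S^T=(1-q_l)H+h_lh_l^T.$$

**Proof:** Put $\zeta=Q^T\eta$. For any index set $R$, the Cauchy–Binet formula gives

$$\sum_{S\subseteq R}(g_S^T\eta)^2=\det(Q_R^TQ_R+\zeta\zeta^T)-\det(Q_R^TQ_R)=\zeta^T\operatorname{adj}(Q_R^TQ_R)\,\zeta.$$

Taking all indices for $R$ gives $\sum_S g_Sg_S^T=H$. If $R$ omits only $l$, then $Q_R^TQ_R=I-aa^T$ with $a=Q^Te_l$. The adjugate of this matrix is $(1-q_l)I+aa^T$. This proves the second identity, and the first follows by subtraction. $\square$

## 3 The Distribution of the Optimal Basis

Put $v_i=s_i\sqrt{\omega_i}$. The vector $v$ carries all the randomness of Definition 1.1. Its density on $\mathbf R^n$ is

$$|v_1\cdots v_n|\,e^{-\|v\|^2}. \tag{3.1}$$

Fix a basis $B$ and let $u=Mv$. We have $b=\bar ADv$ and $c_i=s_iv_i/d_i$. Hence the basic variables and the reduced costs are

$$x_i^B=s_id_iu_i\quad(i\in B),\qquad z_i^B=s_iu_i/d_i\quad(i\in N). \tag{3.2}$$

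The number $w_i=v_iu_i$ thus equals $x_i^B\hat z_i$ for $i\in B$ and $z_i^B\hat x_i$ for $i\in N$. In particular,

$$B\text{ is optimal}\iff v_i(Mv)_i\ge0\ \text{ for all } i. \tag{3.3}$$

We will change variables from $v$ to $w$, using the classical Euler–Jacobi theorem [11, Chapter 5]. For quadratics it reads as follows. Suppose that $n$ quadratic polynomials in $n$ variables have exactly $2^n$ common zeros in $\mathbf C^n$, all simple, and let $J$ be their Jacobian determinant. Then the sum of $F/J$ over the zeros vanishes for every polynomial $F$ of degree less than $n$.

The first identity in the next lemma is a nonsymmetric relative of the multidimensional Boole identity of Aomoto and Forrester [4], which is also proved by residues.

**Lemma 3.1** *Let $M=I+K$ with $K$ real and skew-symmetric, let $L=M^{-1}$, and let $w\in\mathbf R^n$ be positive. The system $v_i(Mv)_i=w_i$, $i=1,\dots,n$, has exactly $2^n$ complex solutions, all real and simple. At each of them the number $\rho(v)=v_1\cdots v_n/J(v)$ is positive. Summing over the solutions,*

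$$\sum_v\rho(v)=\frac1{\det M},\qquad \sum_v\rho(v)\,vv^T=\frac1{\det M}\sum_{l=1}^n\frac{w_l}{L_{ll}}\,(Le_l)(Le_l)^T.$$

**Proof:** A real matrix with positive definite symmetric part has positive principal minors. This applies to $M$ and to $L$. Consequently the forms $v_i(Mv)_i$ have no common nonzero complex zero, since a zero with support $S$ would satisfy $M_{SS}v_S=0$. By Bézout's theorem the system has at most $2^n$ solutions.

Now replace $M$ by $M_t=I+tK$, $0\le t\le1$. Every real solution satisfies $\|v\|^2=\sum_i w_i$ and has no zero component. Its Jacobian matrix is

$$\operatorname{diag}(v)\,\big(M_t+\operatorname{diag}(w_i/v_i^2)\big),$$

and the second factor has positive determinant. By compactness and the implicit function theorem, the $2^n$ solutions $v_i=\pm\sqrt{w_i}$ at $t=0$ continue to $t=1$, each within its own orthant. This proves the assertions about the solutions and the sign of $\rho$.

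Write $\langle F\rangle=\sum_vF(v)/J(v)$ and $u=Mv$. For an index set $S$ put $F_S=\prod_{i\in S}v_i\prod_{i\notin S}u_i$. Then

$$J=\det\big(\operatorname{diag}(u)+\operatorname{diag}(v)M\big)=\sum_S\det(M_{SS})\,F_S.$$

Let $j\notin S$ and $S'=S\cup\{j\}$. By the Schur complement formula,

$$\det(M_{SS})\,u_j-\det(M_{S'S'})\,v_j$$

is a linear combination of the $u_i$ with $i\in S$ and the $v_i$ with $i\notin S'$. Multiply this relation by $\prod_{i\in S}v_i\prod_{i\notin S'}u_i$. Each term of the combination then contains a factor $v_iu_i$, which equals the constant $w_i$ on the solution set. So each term agrees there with a polynomial of degree $n-2$. The Euler–Jacobi theorem yields

$$\det(M_{SS})\langle F_S\rangle=\det(M_{S'S'})\langle F_{S'}\rangle.$$

All $2^n$ of these numbers are therefore equal. Their sum is $\langle J\rangle=2^n$, so each is 1. The choice $S=\{1,\dots,n\}$ gives the first identity.

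For the second identity, put $\Delta=\sum_v\rho(v)\,uu^T$. If $i\ne j$, the Euler–Jacobi theorem gives

$$\Delta_{ij}=w_iw_j\Big\langle\prod_{l\ne i,j}v_l\Big\rangle=0.$$

Thus $\Delta$ is diagonal. Since $v=Lu$,

$$L_{ll}\Delta_{ll}=\sum_v\rho(v)\,v_lu_l=\frac{w_l}{\det M}.$$

Substituting in $\sum_v\rho(v)\,vv^T=L\Delta L^T$ completes the proof. $\square$

**Theorem 3.2** *In the model of Definition 1.1 there is almost surely a unique optimal basis $B^*$, and*

$$\mathbf P(B^*=B)=\det H_{BB},\qquad \mathbf P(i\in B^*)=q_i.$$

*Given $B^*=B$, the numbers $w_1,\dots,w_n$ are independent standard exponential variables, and*

$$\mathbf E\,[vv^T\mid B^*=B,\ w]=\sum_{l=1}^n w_l\,f_l^B(f_l^B)^T. \tag{3.4}$$

**Proof:** Both programs are feasible, so an optimal basis exists. Almost surely no $u_i$ vanishes, for any basis. The optimal basis is then primal and dual nondegenerate, hence unique.

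Fix $B$. Since $M-I$ is skew-symmetric, $\|v\|^2=\sum_iw_i$. By (3.1), (3.3) and the change of variables formula, every measurable $F\ge0$ satisfies

$$\mathbf E\,[F(v);\ B^*=B]=\int_{w>0}e^{-\sum_i w_i}\sum_{v:\ v_i(Mv)_i=w_i\ \forall i}\rho(v)F(v)\ dw.$$

Now apply Lemma 3.1. By Lemma 2.2 and (2.1), we have $1/\det M=p_B$ and $Le_l/\sqrt{L_{ll}}=f_l^B$. The formula for $\mathbf P(i\in B^*)$ follows from (2.3). $\square$

A different link between optimal bases and determinants appears in Gautier, Bardenet and Valko [10], who build on an argument of Dyer and Frieze. There a right-hand side that is uniform in a zonotope produces probabilities proportional to $|\det A_B|$.

## 4 Application to the Self-Dual Simplex Method

### The Algorithm

Fix a starting basis $B_0$ with complement $N_0$. For $0\le\tau\le1$ put

$$\hat x(\tau)=(\hat x_{B_0},\ \tau\hat x_{N_0}),\qquad \hat z(\tau)=(\tau\hat z_{B_0},\ \hat z_{N_0}).$$

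Let $\mathrm{LP}(\tau)$ be (1.1) with right-hand side $A\hat x(\tau)$ and cost $\hat z(\tau)$. These data are affine in $\tau$. The basis $B_0$ is optimal and nondegenerate for $\mathrm{LP}(0)$, and $\mathrm{LP}(1)$ is the given problem.

Increase $\tau$ from 0 until a basic variable or a reduced cost reaches zero. Make a dual simplex pivot in the first case and a primal simplex pivot in the second. Continue in this way until $\tau=1$. This is Dantzig's self-dual method with perturbation vectors $\hat x_{B_0}$ and $\hat z_{N_0}$ and parameter $(1-\tau)/\tau$. A ratio test cannot fail, because every $\mathrm{LP}(\tau)$ is primal and dual feasible. Let $\mathcal N$ be the number of pivots.

For $\tau>0$ define

$$d_i(\tau)=d_i/\sqrt\tau\quad(i\in B_0),\qquad d_i(\tau)=d_i\sqrt\tau\quad(i\in N_0).$$

Then $\hat x_i(\tau)=\sqrt\tau\,d_i(\tau)|v_i|$ and $\hat z_i(\tau)=\sqrt\tau\,|v_i|/d_i(\tau)$. Apart from the factor $\sqrt\tau$, the problem $\mathrm{LP}(\tau)$ is again an instance of Definition 1.1, with scaling $d(\tau)$ and the same $v$. Theorem 3.2 therefore applies at every fixed $\tau>0$.

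Let $\Theta=\operatorname{diag}(\theta)$, where $\theta$ is the incidence vector of $N_0$. We write $M(\tau)$ for the matrix (2.4) formed with $d(\tau)$. A triple $(B,i,\tau)$ with $0<\tau<1$ is a *crossing* if $u=M(\tau)v$ satisfies

$$u_i=0,\qquad v_lu_l>0\quad(l\ne i).$$

**Lemma 4.1** *Almost surely the method terminates, and the number of crossings is $2\mathcal N$.*

**Proof:** Fix a basis $B$, with rows $t_i$ taken at $\tau=1$. Put $P_i=t_i^T(I-\Theta)v$ and $R_i=t_i^T\Theta v$. These are linear forms in disjoint sets of variables, and they are not both identically zero. As in (3.2), up to nonzero factors independent of $\tau$, the basic variables of $\mathrm{LP}(\tau)$ are $P_i+\tau R_i$ and the reduced costs are $\tau P_i+R_i$.

If $P_i$ or $R_i$ is identically zero, the corresponding function of $\tau$ almost surely has no positive root. Otherwise it almost surely has one simple root, different from 1.

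For two indices $i\ne j$ of the latter kind, a common root requires $P_iR_j=P_jR_i$ or $P_iP_j=R_iR_j$. The first equation is not a polynomial identity, since that would make $t_i$ and $t_j$ proportional. The second is not one either, since its two sides are nonconstant and involve disjoint variables. So almost surely no two positive roots belonging to $B$ coincide.

The set of $\tau\in(0,1]$ for which $B$ is optimal is therefore empty or an interval of positive length. In the interior of this interval $B$ is nondegenerate, and so is the only optimal basis. These intervals cover $(0,1]$. Hence each endpoint in $(0,1)$ belongs to exactly two of them and gives exactly two crossings. A pivot at that endpoint produces a different basis that is optimal there, which must be the basis of the next interval. $\square$

### The Rate of Pivoting

For a basis $B$, and for any given scaling, put

$$\beta_i(B)=\sum_{l\ne i}(t_i^T\Theta f_l^B)^2,\qquad X=\sum_Bp_B\sum_{i=1}^n\sqrt{\alpha_i(B)\beta_i(B)},\qquad V=\sum_{i\in B_0,\ j\in N_0}H_{ij}^2.$$

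An argument $\tau$, as in $X(\tau)$ or $U(\tau)$, means that the scaling is $d(\tau)$.

**Lemma 4.2** *We have* $\displaystyle \mathbf E\,\mathcal N\le\frac12\int_0^1X(\tau)\,\frac{d\tau}{\tau}$.

**Proof:** Fix $B$ and $i$. In this proof all quantities are formed with $d(\tau)$. Since $M_{ii}=1$, the equation $u_i=0$ reads $v_i=\varphi(\tau)$, where

$$\varphi(\tau)=-\sum_{l\ne i}M_{il}(\tau)v_l$$

does not involve $v_i$.

The tableau entry $T_{jl}$ is proportional to $d_l(\tau)/d_j(\tau)$, hence to $\tau^{\theta_l-\theta_j}$. Therefore $\tau\,dt_i/d\tau=\pm(\Theta-\theta_iI)t_i$. At a point where $t_i^Tv=0$ this gives $\tau|\varphi'(\tau)|=|t_i^T\Theta v|$.

Let $\nu_\tau$ be the measure on the set

$$\{v:\ u_i=0,\ \ v_i\ne0,\ \ v_lu_l>0\text{ for }l\ne i\}$$

with density $e^{-\|v\|^2}\prod_{l\ne i}|v_l|$ in the coordinates $(v_l)_{l\ne i}$. Fix these coordinates and apply the one-dimensional area formula to the substitution $v_i=\varphi(\tau)$. By (3.1), the expected number of crossings with the given $B$ and $i$ is

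$$\int_0^1\int|v_i|\,|t_i^T\Theta v|\ d\nu_\tau\ \frac{d\tau}\tau. \tag{4.1}$$

We claim that every $\eta\in\mathbf R^n$ satisfies

$$\int(\eta^Tv)^2\,d\nu_\tau\le p_B\sum_{l\ne i}(\eta^Tf_l^B)^2. \tag{4.2}$$

To see this, consider

$$\frac1\epsilon\,\mathbf E\big[(\eta^Tv)^2;\ 0<w_i<\epsilon,\ w_l>0\text{ for }l\ne i\big].$$

By Theorem 3.2 it tends to the right side of (4.2) as $\epsilon\downarrow0$. On the other hand, take a point of the set carrying $\nu_\tau$ and vary only $v_i$. Near this point, the condition $0<v_iu_i<\epsilon$ holds on an adjacent interval of length $(1+o(1))\epsilon/|v_i|$. The other strict inequalities persist on that interval. By Fatou's lemma the limit is at least the left side of (4.2), which proves the claim.

Apply the Cauchy–Schwarz inequality to the inner integral in (4.1), and use (4.2) with $\eta=e_i$ and with $\eta=\Theta t_i$. The inner integral is at most $p_B\sqrt{\alpha_i(B)\beta_i(B)}$. Sum over $B$ and $i$, and use Lemma 4.1. $\square$

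An individual tableau can be arbitrarily ill-conditioned. The next lemma shows that this has no effect on the sum $X$.

**Lemma 4.3** *For every scaling, $X\le\sqrt{128\,V\,U(U+1)}$.*

**Proof:** Write $X=X_1+X_2$, where $X_1$ collects the terms with $i\in B$. We group these terms by $S=B\setminus\{i\}$. For $|S|=m-1$ put

$$\hat\alpha_S=\sum_{i\notin S}|g_S(i)|\sqrt{\alpha_i(S)},\qquad \hat\beta_S=\sum_{l=1}^n(g_S^T\Theta f_l^S)^2.$$

Recall that $p_B=g_S(i)^2$, that $g_S=g_S(i)t_i$, and that $f_l^B=f_l^S$ for $l\ne i$. Thus $p_B\beta_i(B)\le\hat\beta_S$, and

$$X_1\le\sum_S\hat\alpha_S\sqrt{\hat\beta_S}\le\Big(\sum_S\hat\alpha_S^2\Big)^{1/2}\Big(\sum_S\hat\beta_S\Big)^{1/2}. \tag{4.3}$$

We first bound the second factor. By Lemma 2.3,

$$\sum_S\hat\beta_S=\sum_{l:\,q_l>0}(\Theta h_l)^T\Big(H-\frac{h_lh_l^T}{q_l}\Big)\Theta h_l+\sum_{l:\,q_l<1}\Big(\|H\Theta\bar h_l\|^2+\frac{(h_l^T\Theta\bar h_l)^2}{1-q_l}\Big).$$

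The matrix in the first sum is an orthogonal projection that annihilates $h_l$. That sum is therefore at most

$$\sum_l\|(\Theta-\theta_lI)h_l\|^2=\sum_{j,l}(\theta_j-\theta_l)^2H_{jl}^2=2V.$$

In the second sum, $\bar h_l/\sqrt{1-q_l}$ is a unit vector in $W^\perp$, so the fraction is at most $\|(I-H)\Theta h_l\|^2$. That sum is therefore at most

$$2\|H\Theta(I-H)\|_F^2=2\operatorname{tr}(\Theta H-\Theta H\Theta H)=2V.$$

Hence $\sum_S\hat\beta_S\le4V$.

For the first factor, apply the Cauchy–Schwarz inequality with weights $q_i+\alpha_i(S)$. These weights are positive whenever $g_S(i)\ne0$. By (2.5), their sum over $i\notin S$ is at most $2\delta(S)$. Also $\alpha/(q+\alpha)\le1-q+\alpha$ for $0<q\le1$ and $\alpha\ge0$, because this is equivalent to $q^2-\alpha^2\le q$. It follows that

$$\hat\alpha_S^2\le2\delta(S)\sum_{i\notin S}g_S(i)^2\big(1-q_i+\alpha_i(S)\big).$$

Since $\delta(S)\le\delta(S\cup\{i\})+1$, summing over $S$ gives

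$$\sum_S\hat\alpha_S^2\le2\sum_Bp_B(\delta(B)+1)Y_1(B),\qquad Y_1(B)=\sum_{i\in B}\big(1-q_i+\alpha_i(B)\big).$$

With (4.3), we obtain $X_1^2\le8V\sum_Bp_B(\delta(B)+1)Y_1(B)$.

Now replace $H$ by $I-H$ and each basis by its complement. By Lemma 2.2 and the definitions, this leaves $p_B$, $t_i$, $f_l^B$, $\delta(B)$ and $V$ unchanged. The same argument therefore bounds $X_2^2$, with $Y_1$ replaced by $Y_2(B)=\sum_{i\notin B}(q_i+\alpha_i(B))$. By (2.5), $Y_1+Y_2\le2\delta$. Lemma 2.1 now gives

$$X^2\le2(X_1^2+X_2^2)\le32V\sum_Bp_B\,\delta(B)(\delta(B)+1)\le128\,V\,U(U+1).\qquad\square$$

### An Arbitrary Starting Basis

Let $T_0$ be the scaled tableau of $B_0$ at $\tau=1$, and put

$$r=\sum_{j\notin B_0}q_j,\qquad \kappa=\max\{1,\|T_0\|_2\}.$$

By Theorem 3.2, $r$ is the expected number of columns of $B^*$ missing from $B_0$.

**Theorem 4.4** *In the model of Definition 1.1, for every fixed starting basis $B_0$,*

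$$r\ \le\ \mathbf E\,\mathcal N\ \le\ \min\Big\{22\,r(2r+1),\ \ 13\,r\sqrt{(2r+1)(1+\ln\kappa)}\Big\}.$$

**Proof:** Each pivot brings in one column, which gives the lower bound.

Let $\sigma_1^2,\dots,\sigma_m^2$ be the eigenvalues of $T_0T_0^T$, and put $r(\tau)=\sum_{j\notin B_0}q_j(\tau)$. The scaled tableau of $B_0$ at $\tau$ is $\tau T_0$, so $H_{B_0B_0}(\tau)=(I+\tau^2T_0T_0^T)^{-1}$. Since $V=\operatorname{tr}\big(H_{B_0B_0}-(H_{B_0B_0})^2\big)$, we get

$$r(\tau)=\sum_j\frac{\tau^2\sigma_j^2}{1+\tau^2\sigma_j^2},\qquad V(\tau)=\sum_j\frac{\tau^2\sigma_j^2}{(1+\tau^2\sigma_j^2)^2}=\frac\tau2\,r'(\tau).$$

In particular,

$$V(\tau)\le r(\tau)\le r,\qquad \int_0^1V(\tau)\,\frac{d\tau}\tau=\frac r2. \tag{4.4}$$

The inequality $U\le\delta(B_0)$, applied with the scaling $d(\tau)$, gives $U(\tau)\le2r(\tau)\le2r$. Lemmas 4.2 and 4.3 then yield

$$\mathbf E\,\mathcal N\le8\sqrt{r(2r+1)}\ \Lambda,\qquad \Lambda=\int_0^1\sqrt{V(\tau)}\,\frac{d\tau}\tau. \tag{4.5}$$

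We bound $\Lambda$ in two ways. First,

$$\sqrt{V(\tau)}\le\sum_{\sigma_j\ge1}\frac{\tau\sigma_j}{1+\tau^2\sigma_j^2}+\tau\Big(\sum_{\sigma_j<1}\sigma_j^2\Big)^{1/2}.$$

The first sum has at most $2r$ terms, and each contributes at most $\pi/2$ to $\Lambda$. The sum in parentheses is at most $2r$. Hence

$$\Lambda\le\pi r+\sqrt{2r}\le\sqrt{(\pi^2/2+2)\,r(2r+1)}.$$

Since $8\sqrt{\pi^2/2+2}<22$, the first upper bound follows.

Second, split the integral at $1/\kappa$. We have $V(\tau)\le\tau^2\sum_j\sigma_j^2$ and $\kappa^{-2}\sum_j\sigma_j^2\le2r(1/\kappa)\le2r$. So the lower part is at most $\sqrt{2r}$. By (4.4) and the Cauchy–Schwarz inequality, the upper part is at most $\sqrt{(r/2)\ln\kappa}$. Thus $\Lambda\le\sqrt{(5/2)\,r(1+\ln\kappa)}$. Since $8\sqrt{5/2}<13$, the second upper bound follows. $\square$

### A Sampled Starting Basis

We now remove $\kappa$ by drawing $B_0$ from the distribution $p$, independently of $v$. The next proof adapts the calculation of inverse moments under volume sampling; see Dereziński and Warmuth [9].

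**Lemma 4.5** *If $B_0$ has distribution $p$, then $\mathbf E\,r(\tau)\le n\tau$ for $0<\tau<1$.*

**Proof:** Take $Q$ and $H$ for the scaling $d$, and put $G_S=Q_S^TQ_S$. The eigenvalues of $G_{B_0}$ are those of $H_{B_0B_0}$, namely $\lambda_j=1/(1+\sigma_j^2)$. Hence $r(\tau)\le\sum_j\min\{1,\tau^2/\lambda_j\}$.

Form $S$ from $B_0$ by adding each other index independently with probability $\tau$. The matrix $G_S-G_{B_0}$ is positive semidefinite of rank at most $|S|-m$. Eigenvalue interlacing gives

$$r(\tau)\le|S|-m+\tau^2\operatorname{tr}G_S^{-1}. \tag{4.6}$$

Let $\mu(S)=\tau^{|S|}(1-\tau)^{n-|S|}$. By the Cauchy–Binet formula, $S$ occurs with probability $\tau^{-m}\mu(S)\det G_S$. By the same formula, $\operatorname{tr}\operatorname{adj}G_S$ is the sum of $\det H_{RR}$ over the $(m-1)$-subsets $R$ of $S$. Therefore

$$\mathbf E\operatorname{tr}G_S^{-1}\le\tau^{-m}\sum_S\mu(S)\operatorname{tr}\operatorname{adj}G_S=\frac1\tau\sum_{|R|=m-1}\det H_{RR}=\frac m\tau.$$

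Taking expectations in (4.6) gives $\mathbf E\,r(\tau)\le(n-m)\tau+m\tau$. $\square$

**Theorem 4.6** *In the model of Definition 1.1, draw $B_0$ with probability $\det H_{B_0B_0}$, independently of $s$ and $\omega$. If $U=0$, the self-dual method almost surely makes no pivot. Otherwise*

$$U\ \le\ \mathbf E\,\mathcal N\ \le\ \min\Big\{44\,U(U+1),\ \ 28\,U\sqrt{(U+1)\ln(n/U)}\Big\}.$$

*In particular, for every $\bar A$ and $d$, with $k=\min\{m,n-m\}$,*

$$\mathbf E\,\mathcal N\le28\,k\sqrt{(k+1)\ln(n/k)}\qquad\text{and}\qquad \mathbf E\,\mathcal N\le5n\sqrt{n+4}.$$

**Proof:** Since $r=\delta(B_0)/2$, Lemma 2.1 gives

$$\mathbf E\,r=U,\qquad \mathbf E\,[r(2r+1)]\le2U(U+1).$$

Averaging Theorem 4.4 over $B_0$ proves the lower bound and the first upper bound. It also settles the case $U=0$.

Let $U>0$. Average (4.5) over $B_0$ and apply the Cauchy–Schwarz inequality at each $\tau$. This gives

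$$\mathbf E\,\mathcal N\le8\sqrt{2U(U+1)}\int_0^1\sqrt{\mathbf E\,V(\tau)}\ \frac{d\tau}\tau.$$

Split the integral at $U/n$. By (4.4) and Lemma 4.5, $\mathbf E\,V(\tau)\le n\tau$, so the lower part is at most $2\sqrt U$. By (4.4) and the Cauchy–Schwarz inequality, the upper part is at most $\sqrt{(U/2)\ln(n/U)}$. Consequently

$$\mathbf E\,\mathcal N\le U\sqrt{U+1}\,\Big(16\sqrt2+8\sqrt{\ln(n/U)}\Big).$$

By (2.2), $\ln(n/U)\ge\ln4$. Since $16\sqrt2<20\sqrt{\ln4}$, the second upper bound follows.

That bound increases with $U$ on $(0,n/2]$. By (2.2) we may substitute $U=k$ or $U=n/4$, which gives the last two inequalities. $\square$

The lower bound is attained when $\bar A$ is block diagonal with $1\times2$ blocks, since each block then pivots at most once. Moreover, $r\ge U/2$ for every basis. So any method that chooses its first basis from $\bar A$ and $d$ alone, and exchanges one column at a time, needs at least $U/2$ pivots on average. For bounded $U$, the method above is optimal in this class up to a constant factor.

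## 5 Computation of the Bound

Tapia and Zhang noted that evaluating $q$ can dominate the cost of an iteration on a sparse problem. The bound (1.4) needs only $U$, which is much cheaper to estimate.

Let $\xi$ be a vector of independent uniform signs, let $H$ be as in (1.3), and put

$$Z=\xi^TH\xi-m=2\sum_{i<j}H_{ij}\xi_i\xi_j.$$

Evaluating $Z$ takes one solve with $AD^2A^T$, a matrix that the interior-point method has already factored. By (2.2), $\mathbf E\,Z^2=2U$. This is the familiar variance of Hutchinson's trace estimator [14].

Bonami's inequality for polynomials of degree two [16, Chapter 9] gives $\mathbf E\,Z^4\le81(\mathbf E\,Z^2)^2$. By Chebyshev's inequality, the mean of $j$ independent copies of $Z^2/2$ is within $\epsilon U$ of $U$ with probability at least $1-80/(j\epsilon^2)$. The number of solves needed does not depend on $m$, $n$ or $U$.

The starting basis is drawn only once. It can be obtained by the sequential algorithm of Hough, Krishnapur, Peres and Virág [13]. Given an orthonormal basis of the range of $DA^T$, this amounts to Gram–Schmidt orthogonalization with random pivoting and takes $O(nm^2)$ operations. If a cheaper basis is preferred, Theorem 4.4 applies to any choice made from $\bar A$ and $d$ alone.

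## 6 Concluding Remarks

In the random interior point model, the indicator is informative before it separates into zeros and ones. Its components are the probabilities of being basic at optimality. The sum $U$ of the corresponding variances bounds the expected number of remaining simplex pivots from below and from above. The matrix may be sparse or ill-conditioned, and it may have singular $m\times m$ submatrices.

The results have three limitations. First, they are average-case statements in exact arithmetic, and the instances are almost surely nondegenerate. Second, the distribution is assumed at the point from which the simplex method starts. We have not shown that an interior-point algorithm preserves it, and points on the central path do not have it. Third, for large $U$ the bounds in (1.4) differ by a factor of order up to $\sqrt{U\ln(n/U)}$. We have not proved that the exponent $3/2$ is sharp for this method.
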